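# Kissing configurations beyond the volume bound by smoothing and gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization of the number of overlapping pairs among equal balls centered on a sphere of large dimension $d$ is considered. The discontinuous cost is smoothed, and gradient descent with a small fixed step is started from independent uniform points. It is proved that $O(\log d)$ iterations make the overlaps negligible for all but a vanishing fraction of the points, provided that the number of points lies between the volume bound and $c_0d$ times that bound, where $c_0>0$ is an absolute constant. With a shifted smoothing function, and after the exceptional points are deleted, one obtains kissing configurations of size $\Omega(d^{3/2}(2/\sqrt3)^d)$. The factor $d$ is optimal for local methods that move the points by $O(1/\sqrt d)$.

**Keywords:** Discontinuous cost, smoothing, gradient descent, random starting points, kissing number, jamming.

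**AMS:** 90C26, 52C17, 60D05

## 1 Introduction

Packings are often computed by placing objects at random and minimizing a smooth penalty on their overlaps. This procedure is used to prepare molecular simulations [16], to search for spherical codes [21] and to define the jamming density of soft particles [1, 18]. Martínez [15] obtained it by smoothing a discontinuous cost, the number of violated constraints, and tested it on the kissing problem. He proved that global minimizers of the smoothed problems approximate those of the original one. In his experiments a local algorithm with random starting points often found global minimizers, but his theory does not say when this should happen.

The natural benchmark for the number of points is the volume bound, which every maximal configuration attains. For kissing configurations it is due to Chabauty, Shannon and Wyner. Jenssen, Joos and Perkins [7] improved it by a factor of order $d$, using the hard-core model. Campos, Jenssen, Michelen and Sahasrabudhe [2] gained $(1/2-o(1))d\log d$ by selecting points from a much larger random set. For Euclidean lattice packings, Klartag [9] gained a factor of order $d^2$. These constructions do not use descent on a penalty.

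Rigorous algorithmic results concern Markov chains [10], or the placement of one point among fixed obstacles [6, 8, 17]. In [8] the latter is iterated to build codes with angles close to $90^\circ$. For the simultaneous descent of all the points, nonrigorous mean-field theory predicts that overlaps disappear up to a constant times $d$ times the volume bound [13, 19]. We know of no earlier proof that descent reaches this order.

In this paper we prove that it does, for the smoothing function of [15] and the gradient method with a small fixed step. The result holds for large $d$, with high probability, and for all but a fraction $1/d$ of the points. It is uniform in the radius of the sphere, so it covers the kissing problem as well as packings of density $cd2^{-d}$ with arbitrarily many balls. At these densities a typical point initially overlaps a number of others proportional to $d$. The configurations have the order of size obtained in [7] and are smaller than those of [2]. The new fact is that descent from one random start finds them.

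The proof passes through a model on a tree, a spherical version of the random-shift model of Mari and Kurchan [14]. That high-dimensional packings are locally tree-like is a basic idea of the physics literature [19]. As in [4], we obtain linear convergence by keeping the Jacobian of the constraints well conditioned near the starting point, and we use weighted sparsity as in [20]. The main difficulty is that the decrease of the objective controls only an average over the points, while the conditioning is needed point by point. We overcome it by showing that the iteration is almost nonexpansive and applying concentration of measure.

Section 2 contains the main theorem and the tree model. Convergence is proved on the tree in Section 3 and on the sphere in Section 4. Section 5 gives applications and a converse, and Section 6 lists open questions.

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

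## 2 The problem and its approximation

Let $S\subset\mathbb R^{d+1}$ be the sphere with center $0$ and radius $r\ge0.99$. Let $\sigma$ be its uniform probability measure and $\Pi$ the radial projection onto $S$. We denote by $B(x,\ell)$ the set of points of $S$ within Euclidean distance $\ell$ of $x\in S$, and by $v(\ell)$ its measure. The problem is

$$\text{Minimize }\sum_{i<j}H[1-\|x_i-x_j\|]\quad\text{subject to }x_1,\dots,x_N\in S,\tag{1}$$

where $H(s)=1$ for $s>0$ and $H(s)=0$ otherwise. The kissing problem is the case $r=1$. Following [15], we replace $H$ by

$$H_k(s)=\frac{ks_+^2}{1+ks_+^2}.$$

Put $V=H_k/(2k)$. For $s>0$ we have $V'(s)=s/(1+ks^2)^2$ and $V''(s)=(1-3ks^2)/(1+ks^2)^3$. So, if $0<k\le d$,

$$0\le V'(s)\le s_+,\qquad V''\le1,\qquad V''\ge1/2\ \text{ on }(0,\,0.1/\sqrt d\,].\tag{2}$$

Let $s_{ij}=1-\|x_j-x_i\|$ and $f_{ij}=V'(s_{ij})$. The pair $ij$ *overlaps* if $s_{ij}>0$. Let $a_{ij}$ be the projection of $(x_j-x_i)/\|x_j-x_i\|$ onto the tangent space at $x_i$, with $a_{ij}=0$ if the points coincide. The gradient method is

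$$x_i^{t+1}=\Pi(x_i^t-\eta g_i^t),\qquad g_i=\sum_{j\ne i}f_{ij}a_{ij}.\tag{3}$$

The volume bound corresponds to $Nv(1)=1$.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\eta\in(0,1/10]$ and let $d\ge d_0(\eta)$. Assume that $r\ge0.99$, $0<k\le d$ and*

$$1\le Nv(1)\le c_0d.$$

*Start (3) from $N$ independent uniform points and let $T=\lceil24\eta^{-1}\log d\rceil$. Then, with probability at least $1-1/d$, all but at most $N/d$ indices $i$ satisfy*

$$\|x_i^T-x_j^T\|\ge1-d^{-2}\ \text{ for all }j\ne i,\qquad\|x_i^T-x_i^0\|\le\frac1{2\sqrt d}.\tag{4}$$

The proof is completed in Section 4. Write $Nv(1)=\alpha d$. In the rest of this section we only assume that $1/d\le\alpha\le\log d$ and that $d$ is large.

The derivative $v'(\ell)$ is proportional to $\ell^{d-1}(1-\ell^2/4r^2)^{(d-2)/2}$. Hence $v'(\ell)/\ell^{d-1}$ is nonincreasing, and $v'(\ell)/\ell^{d/2-1}$ is nondecreasing for $\ell\le1.1$. Therefore

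$$\ell v'(\ell)/v(\ell)\le d,\qquad\text{and}\qquad \ell v'(\ell)/v(\ell)\ge d/2\ \text{ for }\ell\le1.1.\tag{5}$$

The *level* of a distance $\ell$ is $h=d(\ell-1)$. By (5),

$$Nv(1+h/d)\le\alpha d\,e^{h}\ \ (h\ge0),\qquad Nv(1+h/d)\le\alpha d\,e^{h/2}\ \ (h\le0).\tag{6}$$

Suppose that $\|x_i-x_j\|\ge1/2$ and that the two points are moved on $S$ by vectors $\delta_i,\delta_j$ of norm at most $1/10$. The normal component of $\delta_i$ has length $\|\delta_i\|^2/2r$. So Taylor's formula gives, for the new values $s'_{ij}$ and $a'_{ij}$,

$$\begin{aligned}|s'_{ij}-s_{ij}-\langle a_{ij},\delta_i\rangle-\langle a_{ji},\delta_j\rangle|&\le C(\|\delta_i\|^2+\|\delta_j\|^2),\\ \|a'_{ij}-a_{ij}\|&\le C(\|\delta_i\|+\|\delta_j\|).\end{aligned}\tag{7}$$

Define

$$L=\log^4d,\quad\ell_1=1+L/d,\quad\Delta=e^{2L},\quad D=\lceil\log^2d\rceil,\quad M=\lceil\exp(\log^9d)\rceil.$$

Let $\ell_2$ satisfy $Nv(\ell_2)=M$. By (5), its level lies between $\frac12\log^9d$ and $3\log^9d$. A pair is *near* if its initial distance is at most $\ell_1$, and *far* otherwise. The near pairs form the *near graph*. A quantity is *negligible* if it is at most $\exp(-c\log^8d)$.

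**Lemma 2.2.** *(a) If $x,z\in S$ and $\|x-z\|\ge0.99$, a uniform point of $B(x,\ell_1)$ lies in $B(z,1.1)$ with probability at most $e^{-cd}$.*

*(b) Let $x,x+u\in S$, where $\|u\|\le K/\sqrt d$ and $1\le K\le\log d$. Let $\Lambda(x,u)$ be the set of $y\in S$ such that $\ell=\|y-x\|>\ell_1$ and $\langle u,(y-x)/\ell\rangle\ge(\ell-1)/2$. Then*

$$N\sigma(\Lambda(x,u))\le\exp(-cL^2/K^2).$$

*Moreover, if a far pair $x,y$ overlaps after displacements $u,u'$, then $y\in\Lambda(x,u)$ or $x\in\Lambda(y,u')$.*

*Proof.* A uniform point at distance $\ell$ from $x$ is $y=x+\ell\nu$, where

$$\nu=\sqrt{1-\ell^2/4r^2}\;e-\frac{\ell}{2r^2}\,x$$

and $e$ is a uniform unit tangent vector. For a unit vector $\xi$ we have $P(|\langle e,\xi\rangle|\ge\tau)\le2\exp(-d\tau^2/2)$.

In (a), put $a=\|x-z\|$. Except with probability $e^{-cd}$, we have $\ell\ge0.99$ and $|\langle e,z-x\rangle|\le0.01a$. Then

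$$\|y-z\|^2\ge\ell^2+a^2(1-\ell^2/2r^2)-0.03a>1.21.$$

In (b), the points of $\Lambda(x,u)$ have $\ell\le1.01$, and $\langle u,\nu\rangle\le|\langle u,e\rangle|+K^2/d$. Those with level in $[m,m+1]$ therefore satisfy $|\langle u,e\rangle|\ge m/4d$. By (6), they contribute at most $2\alpha d\exp(m+1-m^2/32K^2)$. Summing over $m\ge L-1$ gives the bound. The last assertion follows from $\|y+u'-x-u\|\ge\ell+\langle u'-u,\nu\rangle$. $\Box$

We now define the tree model. Fix $o\in S$ and a half great circle starting at $o$. Let $o_\ell$ be its point at distance $\ell$ from $o$, and let $Q_\ell$ be the reflection of $\mathbb R^{d+1}$ that exchanges $o$ and $o_\ell$. Each edge $ij$ of the infinite $M$-regular tree receives three labels:

- a length $\ell_{ij}\le\ell_2$, with distribution function $v(\ell)/v(\ell_2)$ and level $h_{ij}$;
- two uniform rotations $R_{ij},R_{ji}\in SO(d)$ that fix $o$.

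All the labels are independent. Put $O_{ij}=R_{ij}Q_{\ell_{ij}}R_{ji}^{\top}$, so that $O_{ji}=O_{ij}^{-1}$. Each vertex has a position $x_i\in S$, initially $o$, and sees its neighbor $j$ at $O_{ij}x_j$. We compute $s_{ij}$ and $a_{ij}$ from $x_i$ and $O_{ij}x_j$, and we run (3) with the sum restricted to neighbors.

The law of the model is invariant under automorphisms of the tree. The point $O_{ij}o$ is uniform in $B(o,\ell_2)$. So the expected number of edges of length at most $\ell\le\ell_2$ at a vertex is $Nv(\ell)$.

Composing the maps $O_{ij}$ along the paths from a root places all the vertices on one sphere. We call this *unfolding*. It preserves the iteration, because (3) commutes with isometries.

**Lemma 2.3.** *Let $\mathcal X$ be a Poisson process with intensity $N\sigma$. The ball of radius $D+1$ about $o$ in the near graph of $\mathcal X\cup\{o\}$ can be coupled with the unfolded ball of radius $D+1$ about the root in the near graph of the tree. Except with negligible probability, the two coincide, all their vertices have near degree at most $\Delta$, and nonadjacent vertices are at distance at least $1.1$.*

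*Proof.* Explore both balls breadth first. In the tree, the near children of a vertex placed at $x$ are a binomial number of independent uniform points of $B(x,\ell_1)$. Their law is within total variation $2Nv(\ell_1)/M$ of a Poisson process with intensity $N\sigma$ on that set. In $\mathcal X$, the new neighbors of $x$ form such a process on the part of $B(x,\ell_1)$ not yet explored. So the explorations agree as long as the Poisson approximation succeeds and no new point falls within distance $1.1$ of an earlier point other than its parent.

By (6), a degree exceeds $\Delta$, or a vertex has an edge shorter than $0.99$, with probability at most $e^{-cd}$. In the absence of these events there are at most $\Delta^{D+2}=\exp(O(\log^6d))$ vertices. Lemma 2.2(a) and a union bound complete the proof. $\Box$

## 3 Convergence on the tree

In this section $1/d\le\alpha\le c_0$. We first choose a small absolute constant $\varepsilon$, then $c_0$ small in terms of $\varepsilon$, and finally $d$ large.

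Give the edge $ij$ the weight $w_{ij}=1+(h_{ij})_+$. A set of edges at a vertex is *light* if its total weight is at most $3\varepsilon d$. A vertex $i$ is *regular* if all its edges have length at least $0.99$ and, for every light set $A$ at $i$ and all real $\xi_j$,

$$0.6\sum_{j\in A}\xi_j^2\le\Big\|\sum_{j\in A}\xi_ja_{ij}^0\Big\|^2\le1.1\sum_{j\in A}\xi_j^2.\tag{8}$$

**Lemma 3.1.** *A vertex is regular except with probability $e^{-cd}$. If $i$ is regular and $\|u\|\le2\varepsilon/\sqrt d$, then*

$$\sum_j\big(d|\langle a^0_{ij},u\rangle|-w_{ij}/8\big)_+^2\le2d^2\|u\|^2.\tag{9}$$

*Proof.* The condition on the lengths follows from (6). Also by (6), $M\,E\,e^{-2w_{ij}}\le\alpha d$. So the expected number of light sets is at most

$$e^{6\varepsilon d}(1+E\,e^{-2w_{ij}})^M\le e^{7\varepsilon d}.$$

Given the lengths, the vectors $a^0_{ij}$ have independent uniform directions in a space of dimension $d$, and $0.73\le\|a^0_{ij}\|^2\le1$. The singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt m+\tau$ of $\sqrt d$, except with probability $2e^{-\tau^2/2}$ [3]. Apply this to the matrix and to each of its columns, with $m\le3\varepsilon d$. It follows that (8) fails for a given light set with probability at most $e^{-cd}$, where $c$ does not depend on the small constant $\varepsilon$. A union bound proves the first assertion.

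Put $\zeta_j=d|\langle a^0_{ij},u\rangle|$ and $A=\{j:\zeta_j>w_{ij}/8\}$. On $A$ we have $w_{ij}\le64\zeta_j^2$. By (8), every light subset of $A$ has weight at most $128d^2\|u\|^2\le512\varepsilon^2d<2\varepsilon d$. Each single weight is smaller than $\varepsilon d$, so $A$ itself must be light. Now (8) gives (9). $\Box$

A vertex $i$ is *good at time $t$* if it is regular and, for $0\le\tau\le t$,

$$\|x_i^\tau-o\|\le\frac{\varepsilon}{\sqrt d},\qquad Y_i^\tau:=\sum_j\big(w_{ij}/4+d\,s_{ij}^\tau\big)_+^2\le\varepsilon^2d.\tag{10}$$

Good at time $-1$ means regular. At a good vertex the overlapping edges have total weight at most $16\varepsilon^2d\le\varepsilon d$, and

$$\sum_jf_{ij}^2\le\sum_j(s_{ij})_+^2\le\varepsilon^2/d,\qquad\sum_jf_{ij}\le\varepsilon.\tag{11}$$

If the other ends of a light set $A$ at $i$ are also good, then $\|a_{ij}-a_{ij}^0\|\le C\varepsilon/\sqrt d$ on $A$, by (7). Since $|A|\le d$, (8) gives

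$$\frac12\sum_{j\in A}\xi_j^2\le\Big\|\sum_{j\in A}\xi_ja_{ij}\Big\|^2\le2\sum_{j\in A}\xi_j^2.\tag{12}$$

Next we compare two labelings $\omega,\omega'$. Their distance $\rho$ is defined by $\rho^2=\sum_{ij}\rho_{ij}^2$, the sum being over the edges, where

$$\rho_{ij}^2=(h_{ij}-h'_{ij})^2+d\|R_{ij}-R'_{ij}\|_F^2+d\|R_{ji}-R'_{ji}\|_F^2$$

and $\|\cdot\|_F$ is the Frobenius norm. Observe that

$$R_{ij}^\top(O_{ij}x_j-x_i)=(o_\ell-o)+Q_\ell R_{ji}^\top(x_j-o)-R_{ij}^\top(x_i-o),\qquad\ell=\ell_{ij}.$$

Both $o_\ell$ and $Q_\ell$ are Lipschitz in $\ell\in[0.99,1.01]$, uniformly in $r$. Hence, for lengths in this range and fixed positions within $1/\sqrt d$ of $o$, a change of labels gives

$$|s'_{ij}-s_{ij}|\le C\rho_{ij}/d,\qquad\|a'_{ij}-a_{ij}\|\le C\rho_{ij}/\sqrt d.\tag{13}$$

Let $0$ denote the root and $B_m$ the set of vertices within tree distance $m$ of it. Let $\mathcal G_t$ be the event that all the vertices of $B_{T+2}$ are good at time $t$.

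**Lemma 3.2.** *Assume that $-1\le t<T$, $\omega,\omega'\in\mathcal G_t$ and $\rho\le d^{0.1}$. Then the differences $\delta_i=x_i'-x_i$ at time $t+1$ satisfy*

$$\Big(\sum_{i\in B_1}\|\delta_i\|^2\Big)^{1/2}\le d^{-0.8}.$$

*Proof.* At time $\tau\le t$, put $m=t+2-\tau$ and $\delta=(\delta_i)_{i\in B_m}$. Consider the step that uses only the edges inside $B_m$. It agrees with the true step on $B_{m-1}$.

Let $A$ be the set of those edges that overlap under $\omega$ or under $\omega'$. At each vertex its $\omega$-weight is at most $2\varepsilon d+\sqrt d\,\rho$, so it is light. Using the vectors $a_{ij}$ of $\omega$, define

$$(J\delta)_{ij}=\langle a_{ij},\delta_i\rangle+\langle a_{ji},\delta_j\rangle,\qquad ij\in A.$$

Then $g=J^\top f$, and $\|J\|^2\le4$ by (12).

The degrees in $A$ are at most $d$, and $\|\delta_i\|\le2\varepsilon/\sqrt d$. So (7) and (13) give, on $A$,

$$s'-s=J\delta+e_1,\qquad\|e_1\|\le C\varepsilon\|\delta\|+C\rho/d.$$

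By (2) and (11), $f'-f=\Theta(s'-s)$ for a diagonal matrix $\Theta$ with entries in $[0,1]$. Moreover,

$$g'-g=J^\top(f'-f)+e_2,\qquad(e_2)_i=\sum_jf'_{ij}(a'_{ij}-a_{ij}).$$

The symmetric matrix $(f'_{ij})$ has row sums at most $\varepsilon$ and row norms at most $\varepsilon/\sqrt d$. So (7) and (13) also give $\|e_2\|\le C\varepsilon\|\delta\|+C\rho/d$. Therefore

$$\delta-\eta(g'-g)=(I-\eta J^\top\Theta J)\delta-\eta(J^\top\Theta e_1+e_2),$$

and the matrix $I-\eta J^\top\Theta J$ has norm at most $1$. The projection $\Pi$ is nonexpansive outside the open ball bounded by $S$. Hence the new difference on $B_{m-1}$ has norm at most

$$(1+C\varepsilon\eta)\|\delta\|+C\eta\rho/d.$$

The initial difference is zero and $\eta T\le25\log d$. So the final difference is at most $\varepsilon^{-1}d^{25C\varepsilon}\rho/d\le d^{-0.8}$. $\Box$

**Theorem 3.3.** *The root is good at time $T$ except with probability $\exp(-d^{0.09})$. Moreover, for $0\le t\le T$,*

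$$\mathcal E_t:=E\sum_jV(s_{0j}^t)\le C(1-\eta/4)^t\,\alpha/d.\tag{14}$$

*Proof.* Let $\beta_t$ be the probability that the root is not good at time $t$. By Lemma 3.1, $\beta_{-1}\le e^{-cd}$. We prove by induction on $t<T$ that

$$\beta_{t+1}\le M^{T+3}\beta_t+\exp(-cd^{0.1}).\tag{15}$$

Since $M^{(T+4)^2}=\exp(O(\log^{11}d))$, the instances of (15) before time $t$ imply that $\beta_t\le\exp(-d^{0.09})$. The random variables whose expectations we take below are all bounded by $M^C$. So the complement of $\mathcal G_t$ contributes at most $\exp(-d^{0.08})$ to them.

We first deduce (14) up to time $t$. Let $0\le\tau<t$ and assume $\mathcal G_t$. At time $\tau$, put

$$p_{ij}=-\eta\langle a_{ij},g_i\rangle,\qquad q_i=C\eta^2\|g_i\|^2.$$

By (7), the change of $s_{ij}$ differs from $p_{ij}+p_{ji}$ by at most $q_i+q_j$. Let $\chi_{ij}$ indicate that $ij$ overlaps at time $\tau$ or $\tau+1$. Since $V''\le1$,

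$$V(s_{ij}^{\tau+1})-V(s_{ij}^\tau)\le b_{ij}+b_{ji},\qquad b_{ij}=f_{ij}(p_{ij}+q_i)+2\chi_{ij}(p_{ij}^2+q_i^2).$$

The edges with $\chi_{0j}=1$ form a light set, and $d\|g_0\|^2\le2\varepsilon^2$. By (11), (12) and (2),

$$\sum_jb_{0j}\le(-\eta+4\eta^2+C\varepsilon\eta^2)\|g_0\|^2\le-\frac\eta4\sum_jf_{0j}^2\le-\frac\eta8\sum_jV(s_{0j}^\tau).$$

Invariance of the model gives $E\,b_{0j}=E\,b_{j0}$. Hence

$$\mathcal E_{\tau+1}\le(1-\eta/4)\mathcal E_\tau+C\exp(-d^{0.08}).$$

By (6), $\mathcal E_0\le C\alpha/d$. As $\alpha\ge1/d$, the error terms can be absorbed, and (14) holds up to time $t$.

We now estimate the state at time $t+1$ in the mean. Put $u_i=x_i^{t+1}-o$. On $\mathcal G_t$ we have $\|g_0^\tau\|^2\le8\sum_jV(s_{0j}^\tau)$ for $\tau\le t$. Minkowski's inequality and (14) give

$$(E\|u_0\|^2)^{1/2}\le C\eta\sum_{\tau\ge0}(1-\eta/4)^{\tau/2}\sqrt{\alpha/d}\le C\sqrt{\alpha/d}.\tag{16}$$

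On $\mathcal G_t$ we also have $\|u_i\|\le2\varepsilon/\sqrt d$ for $i\in B_1$, by (11) and (12). Put $\zeta_{ij}=d|\langle a_{ij}^0,u_i\rangle|$. By (7),

$$d\,s_{0j}^{t+1}\le-h_{0j}+\zeta_{0j}+\zeta_{j0}+1/4.$$

For $w=1+h_+$ one has $\frac34w-h+\frac14\le(4-h)_+$. Consequently

$$\big(w_{0j}/2+d\,s_{0j}^{t+1}\big)_+\le(4-h_{0j})_++(\zeta_{0j}-w_{0j}/8)_++(\zeta_{j0}-w_{0j}/8)_+.$$

Let $Z$ be the sum over $j$ of the squares of the left-hand side. The last two terms have the same law. So (6), (9) and (16) give $EZ\le C\alpha d$. If $c_0$ is small, Markov's inequality shows that the event

$$\mathcal A=\mathcal G_t\cap\{Z\le\varepsilon^2d/4\}\cap\{\|u_0\|\le\varepsilon/(2\sqrt d)\}$$

has probability at least $1/2$.

The events under consideration depend on finitely many labels. By (5), each $h_{ij}$ is a $3$-Lipschitz function of the standard exponential variable $\log(v(\ell_2)/v(\ell_{ij}))$. The exponential law satisfies a Poincaré inequality with an absolute constant. So does the uniform measure on $SO(d)$ with the metric $\sqrt d\,\|\cdot\|_F$. Poincaré inequalities pass to products with the same constant. By the Gromov–Milman theorem, they imply that the complement of the $\rho$-neighborhood of a set of probability at least $1/2$ has probability at most $e^{-c\rho}$ (see [12]). Thus, except with probability $\exp(-cd^{0.1})$, a random labeling $\omega'$ is within distance $d^{0.1}$ of some $\omega\in\mathcal A$.

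Suppose that this happens and that $\omega'\in\mathcal G_t$. Lemma 3.2 gives the first condition in (10) for the root of $\omega'$ at time $t+1$. It also gives $d\|a_{0j}-a_{0j}^0\|\,\|\delta_0\|+d\|\delta_0\|^2=o(1)$. So, by (7) and (13), at time $t+1$,

$$w'_{0j}/4+d\,s'_{0j}\le\big(w_{0j}/2+d\,s_{0j}\big)+\big(d|\langle a_{0j}^0,\delta_0\rangle|-w_{0j}/8\big)+2d\|\delta_j\|+C\rho_{0j}.$$

Take positive parts and Euclidean norms over $j$. By (9) and Lemma 3.2,

$$\sqrt{Y_0^{t+1}(\omega')}\le\sqrt{Z(\omega)}+Cd^{0.2}\le\varepsilon\sqrt d.$$

So the root of $\omega'$ is good at time $t+1$, which proves (15). The first part of the proof, applied with $t=T$, now gives (14) for all $t\le T$. $\Box$

## 4 Convergence on the sphere

On the sphere a few points have very deep overlaps, and (3) may move them far from their starting positions. To control their influence we use the *restricted iteration*. It is (3) with two changes: only near pairs enter the sum, and a move is refused if it would take a point farther than $1/(2\sqrt d)$ from its start. We denote by $\hat x^t$ the restricted position of the point that starts at $x$. It is a function of the ball of radius $t$ about $x$ in the near graph.

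**Lemma 4.1.** *Under the assumptions of Theorem 2.1, run the restricted iteration on $\mathcal X\cup\{o\}$. The probability that one of the first $T$ moves of $o$ is refused is negligible. The probability that $o$ overlaps a near neighbor by more than $d^{-2}$ at time $T$ is at most $5d^{-3}$.*

*Proof.* Consider an edge $ij$ of the tree. Up to the first time it overlaps, its ends move as they would if the edge were deleted. The latter trajectories do not depend on the labels of $ij$. Condition on all the other labels. The points $O_{ij}o$ and $O_{ji}o$ are each uniform in a set of measure $M/N$. By Lemma 2.2(b), the probability that $ij$ is far and overlaps by time $T$, while its ends stay within $1/\sqrt d$ of $o$, is at most $2(T+1)e^{-cL^2}/M$.

The near ball of radius $T+1$ about the root has expected size at most $\Delta^{T+2}$. Sum the preceding bound over the edges at its vertices, and use Theorem 3.3. Except with negligible probability, no far edge at these vertices overlaps and all these vertices are good. The full and restricted iterations then agree up to time $T$ at the root and at its near neighbors.

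By (14), $\mathcal E_T\le d^{-7}$. Since $V(s)\ge d^{-4}/4$ for $s\ge d^{-2}$, the root has an overlap larger than $d^{-2}$ at time $T$ with probability at most $4d^{-3}$. Lemma 2.3 transfers these conclusions to $\mathcal X\cup\{o\}$. $\Box$

Put $M_1=\Delta^{2T+4}$. A point $x\in\mathcal X$ is *exceptional* if one of the following holds.

(i) Its near ball of radius $2T+2$ contains a vertex of degree larger than $\Delta$, or two nonadjacent vertices at distance less than $1.1$.

(ii) One of its first $T$ moves is refused.

(iii) It belongs to a far pair whose restricted positions overlap at some time $t\le T$.

(iv) It is not of type (i) and, for some $t\le T$ and $z\in S$, the set $B(z,1)$ contains $\hat x^t$ and more than $M_1$ positions $\hat y^t$ of points $y$ that are not of type (i).

**Lemma 4.2.** *The expected number of exceptional points, divided by $N$, is negligible.*

*Proof.* We use the Mecke formula [11]. It states that the expected sum of a function over ordered $m$-tuples of distinct points of $\mathcal X$ equals the integral, with respect to $(N\sigma)^m$, of its expectation when the $m$ points are added to $\mathcal X$. Types (i) and (ii) are then covered by Lemmas 2.3 and 4.1.

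An overlapping far pair $x,y$ has initial distance less than $1.1$. If its distance in the near graph is at most $T$, both points are of type (i). Otherwise, deleting either point does not change the restricted trajectory of the other. The Mecke formula and Lemma 2.2(b) bound the expected number of such pairs by $2(T+1)Ne^{-cL^2}$.

For type (iv), fix $t$ and $z$, and put $m=d^2$. Let $W$ be the number of sets of $m$ points that are not of type (i), have mutual graph distances larger than $2T+1$, and have restricted positions in $B(z,1+1/d)$ at time $t$.

For a finite rooted set $\Gamma$ that is a possible near ball of radius $T$, let $U(\Gamma)$ be the union of the sets $B(y,\ell_1)$ over its points $y$ of depth less than $T$. The near ball of the root equals $\Gamma$ exactly when $\Gamma\subset\mathcal X$ and $U(\Gamma)$ contains no other point of $\mathcal X$. Thus, in the Mecke formula, one ball has the weight $\exp(-N\sigma(U(\Gamma)))$. A family of $m$ disjoint balls has weight at most

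$$\exp\Big(-N\sigma\Big(\bigcup_aU(\Gamma_a)\Big)\Big)\le\exp\Big(N\sum_{a<b}\sigma\big(U(\Gamma_a)\cap U(\Gamma_b)\big)\Big)\prod_ae^{-N\sigma(U(\Gamma_a))}.$$

The balls counted by $W$ have at most $\Delta^{T+1}$ points each, and points in different balls are at distance larger than $\ell_1$. By Lemma 2.2(a), the first factor on the right is at most $\exp(m^2\Delta^{2T+3}e^{-cd})\le2$. Now drop the restrictions and integrate each ball separately. Each integral is the expected number of restricted positions in $B(z,1+1/d)$. By rotation invariance this equals $Nv(1+1/d)\le e\alpha d$. Therefore

$$EW\le\frac{2(e\alpha d)^m}{m!}\le e^{-d^2}.$$

By (5), $S$ has a $1/d$-net with at most $1/v(1/2d)\le(2d)^dN$ points. A point not of type (i) has at most $\Delta^{2T+2}$ points within graph distance $2T+1$. So a greedy selection shows that every point of type (iv) belongs to a set counted by $W$, for some $t$ and some $z$ in the net. The expected number of such points is at most $(T+1)(2d)^dNm\,e^{-d^2}$. $\Box$

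*Proof of Theorem 2.1.* Couple the sample $\mathcal P$ of $N$ points with $\mathcal X$ so that one contains the other. Their symmetric difference has expected size at most $\sqrt N$. This is a negligible fraction of $N$, because $N\ge1/v(1)\ge e^{cd}$. Run (3) on $\mathcal P$ and the restricted iteration on $\mathcal X$.

Let $I_0$ consist of the symmetric difference and the exceptional points. Obtain $I_{t+1}$ from $I_t$ by adding every $x\in\mathcal X$ such that $\hat x^t$ is within distance $1$ of $y^t$ or $\hat y^t$ for some $y\in I_t$. Here we use whichever of these two positions are defined.

We claim that $x^t=\hat x^t$ whenever $x\notin I_t$. Suppose that this holds at time $t$ and that $x\notin I_{t+1}$. In both iterations, all the points that overlap $x$ at time $t$ lie outside $I_t$, so their two positions agree. They are near neighbors of $x$, since $x$ is not of type (iii). The move of $x$ is not refused, since $x$ is not of type (ii). Thus $x^{t+1}=\hat x^{t+1}$.

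By (iv), every set $B(z,1)$ contains at most $M_1$ restricted positions of points outside $I_0$. Hence $|I_{t+1}|\le3M_1|I_t|$. Since $(3M_1)^{T+1}=\exp(O(\log^6d))$, Lemma 4.2 shows that $E|I_{T+1}|/N$ is negligible.

A point outside $I_{T+1}$ satisfies the displacement bound in (4). Its true overlaps at time $T$ are its restricted overlaps with near neighbors. By Lemma 4.1 and the Mecke formula, the expected number of points that violate (4) is at most $6Nd^{-3}$. Markov's inequality completes the proof. $\Box$

## 5 Examples

### 5.1 Kissing problems

At the end of [15] it is suggested that a shifted function $H_k(s+\lambda)$ could give exact solutions for finite $k$. Here a shift of order $1/d$ removes the tolerance $d^{-2}$ from (4).

**Corollary 5.1.** *Fix $b\ge1$ and $\eta\in(0,1/10]$, and let $d$ be large. Assume that $r=1$, $0<k\le d/2$ and $1\le Nv(1)\le c_0e^{-b}d$. Run $T$ steps of (3) from independent uniform points, with $V(s)$ replaced by $V(s+b/d)$. With probability at least $1-1/d$, at least $(1-1/d)N$ of the points move by at most $1/\sqrt d$ and end at distance at least $(1+b/d)(1-d^{-2})>1$ from all the others.*

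*Proof.* Divide all lengths by $1+b/d$. This gives the unshifted iteration on the sphere of radius $(1+b/d)^{-1}$, with parameter $k(1+b/d)^2\le d$. By (6), $1\le Nv(1+b/d)\le c_0d$. So Theorem 2.1 applies. $\Box$

For $r=1$, the measure $v(1)$ is of order $d^{-1/2}(\sqrt3/2)^d$. So, for the largest admissible $N$, deleting the points that remain in violated pairs leaves a kissing configuration in $\mathbb R^{d+1}$ of size

$$\Omega\big(d^{3/2}(2/\sqrt3)^d\big).$$

For fixed $\eta$ the cost is $O(N^2d\log d)$ arithmetic operations. The value $k=10$ used in [15] is admissible.

### 5.2 Stationary points in a trust region

The next result does not depend on the algorithm or on the form of the smoothing. Let $\tilde H$ be any continuously differentiable function that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. A feasible point is called stationary if the objective has no negative derivative along a feasible direction.

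**Corollary 5.2.** *There is an absolute constant $c_1>0$ such that the following holds for $r=1$, large $d$ and $1\le Nv(1)\le c_1d$. With probability at least $1-1/d$, independent uniform points $x_1^0,\dots,x_N^0$ admit a set $I$ of at least $(1-1/d)N$ indices with the following property. For every $\tilde H$ as above, every stationary point of*

$$\text{Minimize }\sum_{i<j,\ i,j\in I}\tilde H[1-\|x_i-x_j\|]\quad\text{subject to }x_i\in B(x_i^0,1/\sqrt d),\ i\in I,$$

*is a kissing configuration, and hence a global minimizer.*

*Proof.* Apply Corollary 5.1 with a large absolute constant $b$. Let $I$ be the set of indices that it provides, and let $z_i$, $i\in I$, be the final positions. Given a feasible $x$, let $p_i$ be the tangential component of $z_i-x_i$. The direction $p$ is feasible, because the caps are geodesically convex.

We have $\|z_i-x_i\|\le2/\sqrt d$, and so $\|x_i-x_j\|\ge1/2$. If $s_{ij}(x)>0$, then (7) gives

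$$\langle a_{ij},p_i\rangle+\langle a_{ji},p_j\rangle\le s_{ij}(z)-s_{ij}(x)+C/d\le(C+1-b)/d<0.$$

So $p$ is a strict descent direction unless no pair overlaps. $\Box$

### 5.3 Packing with balls

Theorem 2.1 is uniform in $r$. For fixed large $d$ we may therefore let $r$ and $N$ tend to infinity. The caps of radius $(1-d^{-2})/2$ about the points that satisfy (4) have disjoint interiors. By (5), their total measure is at least

$$(1-1/d)(1-d^{-2})^d\,2^{-d}Nv(1).$$

For the largest admissible $N$ this is $(c_0-o(1))d2^{-d}$. The proof uses only the properties (2) of $V$. So it also applies to the harmonic potential $V(s)=s_+^2/2$ of the jamming literature [13, 18].

### 5.4 A limit for local methods

A *local rule of range $K$* moves each point by at most $K/\sqrt d$. The new position must be a measurable function of the rooted near ball of radius $D$ about the point, and this function must commute with isometries. No continuity is required. The first $T$ steps of the restricted iteration form a local rule of range $1$.

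**Theorem 5.3.** *There is an absolute constant $C_1$ such that the following holds for large $d$ and all $r\ge0.99$. Assume that $1\le K\le\log d$ and*

$$C_1d\log(2K)\le Nv(1)\le d\log d.$$

*Apply any local rule of range $K$ to a Poisson process with intensity $N\sigma$. Then the expected number of points that have an overlap of at least $1/d$ is at least $N/5$.*

*Proof.* Take a finite $M$-regular graph with girth larger than $2D+4$, which exists by [5]. Let $n$ be its number of vertices, and label it as in Section 2. We claim that, with probability $1-o(1)$, every assignment of positions $y_i\in B(o,K/\sqrt d)$ leaves at least $n/4$ vertices on edges with $s_{ij}(y)\ge1/d$.

Let $\gamma$ be a small absolute constant. Choose a $\gamma/\sqrt d$-net of $B(o,K/\sqrt d)$ with at most $(3K/\gamma)^{d+1}$ points. Fix net points $z_1,\dots,z_n$ and a set $U$ of at least $3n/4$ vertices. It spans at least $Mn/4$ edges. Mark such an edge if $2/d\le s_{ij}(z)\le3/d$.

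The matrix $O_{ij}$ is a uniform orthogonal matrix of determinant $-1$, conditioned on the event $\|O_{ij}o-o\|\le\ell_2$, which has probability $M/N$. Without this conditioning, the edge is marked with probability between $v(1)/25$ and $v(1)$, by (5). Given the mark, each of $a_{ij}(z)$ and $a_{ji}(z)$ has a uniform direction. Then (7) shows that $\|O_{ij}o-o\|\le1+CK^2/d\le\ell_2$ with probability at least $1/2$.

So the edges are marked independently, with probabilities between $\alpha d/50M$ and $\alpha d/M$. Except with probability $e^{-c\alpha dn}$, at least $\alpha dn/400$ edges are marked.

For fixed unit vectors $\xi_i$, put

$$X_{ij}=d\big(\langle a_{ij}(z),\xi_i\rangle^2+\langle a_{ji}(z),\xi_j\rangle^2\big)$$

on marked edges, and $X_{ij}=0$ on the others. The same description of $O_{ij}$ gives $E\exp(X_{ij}/8)\le1+2\alpha d/M$. Hence $\sum X_{ij}\le16\alpha dn$ except with probability $e^{-\alpha dn}$. Take a union bound with each $\xi_i$ in a $1/2$-net of the unit sphere. Passing from the net to all unit vectors costs a factor $4$, so

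$$\sum X_{ij}\le64\alpha dn\quad\text{for all unit vectors }\xi_i.\tag{17}$$

These conclusions hold for all $z$ and $U$ simultaneously, except with probability at most $2^{n+1}(15K/\gamma)^{(d+1)n}e^{-c\alpha dn}$. This is $o(1)$ if $C_1$ is large.

Suppose that $s_{ij}(y)<1/d$ on all the edges inside such a set $U$, and let $z_i$ be a net point nearest to $y_i$. By (7), each marked edge satisfies

$$d|\langle a_{ij}(z),y_i-z_i\rangle|+d|\langle a_{ji}(z),y_j-z_j\rangle|\ge1-C\gamma^2\ge1/2.$$

Square, sum and use (17). This gives $\alpha dn/3200\le64\gamma^2\alpha dn$, which is false for small $\gamma$. The claim follows.

Now let each vertex apply the local rule to its unfolded near ball. Given that an edge is far, the resulting positions do not depend on its labels. By Lemma 2.2(b), the probability that a given vertex lies on an overlapping far edge is $o(1)$. So a vertex lies on a near edge with overlap at least $1/d$ with probability at least $1/4-o(1)$. By the girth condition, this probability is the same as in the tree. Lemma 2.3 and the Mecke formula complete the proof. $\Box$

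For bounded $K$, Lemma 4.1 and Theorem 5.3 show that the threshold for local rules is of order $Nv(1)\asymp d$. For $r=1$, problem (1) has optimal value zero up to $Nv(1)=(1/2-o(1))d\log d$, by [2]. So, between $Cd\log\log d$ and this value, kissing configurations exist but every local rule of range $\log d$ fails to approach one.

## 6 Final remarks

The constant $c_0$ given by the proof is small, and we have not tried to estimate it. Mean-field theory [13] predicts a sharp threshold in $\alpha$ for gradient descent. Theorem 2.1 establishes the regime of small $\alpha$. Theorem 5.3 assumes a bound on the displacements, so it does not show that unrestricted descent remains jammed for all time when $\alpha$ is a large constant.

We have also not shown that the exceptional points eventually lose their overlaps. A uniform sample of this size contains a few pairs with overlaps of constant size, and separating them requires displacements much larger than $1/\sqrt d$. Whether a single run converges to an exact global minimizer of (1), without the deletion of any point, remains open.

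## References

[1] E. Bautista and E. Corwin. Slow dynamics and the geometry of jammed packings. arXiv:2609.11036 (2026).

[2] M. Campos, M. Jenssen, M. Michelen and J. Sahasrabudhe. A new lower bound for sphere packing. arXiv:2312.10026 (2023).

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pp. 317-366. North-Holland, 2001.

[4] S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *International Conference on Learning Representations* (2019).

[5] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12, pp. 251-257 (1963).

[6] B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416 (2026).

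[7] M. Jenssen, F. Joos and W. Perkins. On kissing numbers and spherical codes in high dimensions. *Advances in Mathematics* 335, pp. 307-321 (2018).

[8] C. Jones and M. McPartlon. Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere. arXiv:1907.05515 (2019).

[9] B. Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042 (2025).

[10] A. Kuchukova, S. S. Vempala and D. J. Zhang. Sampling sphere packings with continuum Glauber dynamics. arXiv:2601.18748 (2026).

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[12] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[13] A. Manacorda and F. Zamponi. Gradient descent dynamics and the jamming transition in infinite dimensions. *Journal of Physics A* 55, 334001 (2022).

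[14] R. Mari and J. Kurchan. Dynamical transition of glasses: from exact to approximate. *Journal of Chemical Physics* 135, 124504 (2011).

[15] J. M. Martínez. Minimization of discontinuous cost functions by smoothing. *Acta Applicandae Mathematicae* 71, pp. 245-260 (2002).

[16] L. Martínez, R. Andrade, E. G. Birgin and J. M. Martínez. Packmol: a package for building initial configurations for molecular dynamics simulations. *Journal of Computational Chemistry* 30, pp. 2157-2164 (2009).

[17] A. Montanari, Y. Zhong and K. Zhou. Tractability from overparametrization: the example of the negative perceptron. *Probability Theory and Related Fields* 188, pp. 805-910 (2024).

[18] C. S. O'Hern, L. E. Silbert, A. J. Liu and S. R. Nagel. Jamming at zero temperature and zero applied stress: the epitome of disorder. *Physical Review E* 68, 011306 (2003).

[19] G. Parisi, P. Urbani and F. Zamponi. *Theory of Simple Glasses: Exact Solutions in Infinite Dimensions*. Cambridge University Press, 2020.

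[20] H. Rauhut and R. Ward. Interpolation via weighted $\ell_1$ minimization. *Applied and Computational Harmonic Analysis* 40, pp. 321-351 (2016).

[21] I. Vahteristo. New spherical codes by tuning an annealing solver. arXiv:2610.19988 (2026).
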